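# How Much Is Wasted Time Worth? Tight Revenue Limits for Time-Sensitive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a seller earn by wasting her buyers' time? Liu, Shan and Wang showed that the gain over a fixed price is unbounded in general. We determine the largest possible gain in terms of the factor $K$ by which the cost of time can rise with the valuation. For example, costs per unit time may lie in $[1,K]$ and be arbitrarily correlated with valuations. We consider independent unit-demand buyers of identical items with finite mean valuations, any downward-closed supply constraint, and all randomized Bayesian mechanisms. With linear time costs, the seller earns at most $1+\frac14\ln K$ times Myerson's revenue, and an optimal mechanism wastes time worth at most $\ln K$ times its revenue. With general costs, we find the exact maximum revenue for every profile of valuation distributions. It is Myerson's formula with the tangent of the revenue curve replaced by a chord, and it is at most $\frac{K\ln K}{K-1}$ times Myerson's revenue. All three ratios are tight for every $K>1$. The last one extends to downward-closed multi-item settings with finitely many independent types, provided any two types' costs are within a factor $K$.

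## 1 Introduction

A coupon that takes an hour to collect is a discount for some customers and no discount at all for others. Queues, rebate forms and complicated promotions work in the same way. They produce nothing, but they let a seller charge more to the people whose time is expensive.

Liu, Shan and Wang [1] model this as follows. A buyer has a valuation $v$ and a cost per unit time (CPUT) $\theta$. The seller announces a price $p(t)$ for those who spend time $t$, and the buyer purchases if $\min_t\{p(t)+\theta t\}\le v$. They show that a $k$-step pricing function can earn nearly $k$ times as much as the best fixed price. They also show that with $k$ types, the wasted time can be worth nearly $k-1$ times the revenue. In both constructions the CPUTs of different buyers become infinitely far apart. At the other extreme, Yang [2] proves that wasting time is useless when the CPUT is stochastically decreasing in the valuation.

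The typical market lies between these cases. Richer customers value the item more, and their time is more expensive, but only by a bounded factor. The seller then faces a multidimensional screening problem with no known general solution. We ask how much she can gain, and how much time she will waste.

We say that the costs have *spread* at most $K$ if raising the valuation raises the cost of time by at most a factor $K$, in a stochastic sense defined in Section 2. Buyers are independent, valuations have finite means, and the supply constraint is downward closed. Our benchmark $\mathrm{MYE}$ is the revenue of Myerson's optimal auction, which wastes no time. Our contributions are the following.

- **Linear costs.** No mechanism earns more than $(1+\frac14\ln K)\,\mathrm{MYE}$, even with lotteries and competition among buyers. A deterministic pricing function for one buyer attains this ratio. Thus a tenfold range of CPUTs raises revenue by less than 58%, whatever the correlation. We also find the exact ratio for every finite set of CPUTs (Theorem 1) and for $k$-step pricing (Theorem 2).

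- **Wasted time.** With linear costs, an optimal mechanism wastes time worth at most $\ln K$ times its revenue. This is tight (Theorem 3).

- **General costs.** Non-linear costs were left open in [1]. We allow arbitrary tasks with arbitrary costs of spread at most $K$, and find the exact maximum revenue for all valuation distributions (Theorem 4). For concave revenue curves $R$, it is the optimal virtual surplus with Myerson's virtual value $R'(q)$ replaced by
$$\frac{R(q)-R(q/K)}{q-q/K}.$$
This expression moves from the virtual value to the valuation itself as $K$ goes from $1$ to $\infty$. The worst-case ratio to $\mathrm{MYE}$ is exactly $\frac{K\ln K}{K-1}$. With finitely many types and a two-sided bound on the costs, the same ratio holds for heterogeneous items and arbitrary valuations (Theorem 5).

The main step is Lemma 3. It bounds what a menu of lotteries can earn from every correlation structure at once, so we never need to solve the screening problem.

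### 1.1 Related Works

Price discrimination through search or waiting costs goes back to Salop [3] and Chiang and Spatt [4]. The closest works are [1] and [2]. Yang [2] treats a single agent with much more general preferences than ours. His condition corresponds to $K=1$, and his partial converse shows that costly screening can help when the correlation is reversed. Our theorems quantify the gain for every $K$, and at $K=1$ they extend his conclusion to auctions of identical items. We borrow two ideas from him: splitting the type distribution into paths (see also [5]), and using only downward incentive constraints.

**Screening with Ordeals.** Recent work gives further conditions under which ordeals are useless, in terms of demand elasticities [6] or of restrictions on the menu [7]. McAdams [8] studies a monopolist whose buyer can disclose his type at a cost, and obtains a list price with individual discounts. Our extremal mechanism in Section 6 has a similar form. In the money-burning literature [9, 10], ordeals replace payments and the objective is the buyers' utility.

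**Bayesian Revenue Maximization.** Our reduction from many buyers to one is a version of the marginal revenue method [11, 12, 13]. With two correlated parameters, lotteries can beat simple mechanisms by an unbounded factor [14], so a bound for pricing functions does not automatically extend to all mechanisms. For one buyer whose types all have costs within a factor $K$ of each other, a ratio of order $1+\log K$ can be derived from the price-scaling argument of Chawla, Teng and Tzamos [15]. Theorem 5 combines that argument with reserve prices in matching markets [16] and with the surrogate construction of [17, 18]. Theorems 1–4 use different arguments.

## 2 Preliminaries

A seller offers identical items to $n$ unit-demand buyers. The set of buyers she serves must belong to a downward-closed family $\mathcal I\subseteq 2^{[n]}$. Unlimited supply and a fixed number of units are examples.

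Buyer $i$ has a type $\tau_i=(v_i,\omega_i)$, and types are independent across buyers. The valuation $v_i\ge0$ has a distribution $F_i$ with finite mean. The auxiliary variable $\omega_i$ is independent of $v_i$. The seller may ask the buyer to perform a *task* $a$, which is worthless to the seller and costs the buyer $c_i(a;v_i,\omega_i)\in[0,\infty)$. There is a null task of cost zero.

In the *linear model*, which is the cost model of [1], a task is a duration $t\ge0$ and costs $\theta_i(v_i,\omega_i)\,t$, where the CPUT $\theta_i$ is positive. Every joint distribution of $(\theta,v)$ arises in this way: let $\omega$ be uniform on $(0,1)$, and let $\theta(v,\omega)$ be the $\omega$-quantile of $\theta$ given $v$.

**Definition.** The costs have *spread at most $K$*, where $K\ge1$, if for all $i$, $a$ and $\omega$,
$$c_i(a;v',\omega)\le K\,c_i(a;v,\omega)\qquad\text{whenever } v\le v'.$$

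In the linear model with the quantile representation, this holds if
$$\Pr[\theta>Ks\mid v']\le\Pr[\theta>s\mid v]\qquad\text{for all } s \text{ and all } v\le v'.$$
So the spread is at most $K$ if $\theta\in[1,K]$, under any correlation. The same is true if such a $\theta$ is multiplied by independent positive noise. We can take $K=1$ if $\theta$ is independent of $v$ or stochastically decreasing in $v$.

**Mechanisms.** A mechanism maps the reported types to a random set in $\mathcal I$, together with tasks and integrable payments. A buyer's utility is her valuation if she is served, minus her payment and the cost of her task. All mechanisms are required to be Bayesian incentive compatible (BIC) and interim individually rational (IR). A pricing function is a special case. As in [1], an indifferent buyer purchases and spends the least optimal time.

We write $x_i(\tau)$ and $p_i(\tau)$ for the interim allocation probability and payment. Let $\mathit{rev}$ be the expected total payment and $\mathit{loss}$ the expected total cost of the tasks. Let $\mathrm{OPT}$ be the supremum of $\mathit{rev}$, and let $\mathrm{MYE}$ be its supremum over mechanisms that use only null tasks. For one buyer, $\mathrm{MYE}$ is the revenue of the best fixed price.

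**Revenue curves.** We drop the index $i$ when discussing one buyer, and write $V$ for her random valuation. For $q\in(0,1]$, let
$$S(v)=\Pr[V\ge v],\qquad v(q)=\sup\{v:S(v)\ge q\},\qquad R(q)=q\,v(q),\qquad R(0)=0 .$$
A *curve* is a bounded function $h:[0,1]\to[0,\infty)$ with $h(0)=0$ that is continuous at $0$. Since $V$ has finite mean, $R$ is a curve. Let $\bar h$ be the least non-decreasing concave majorant of $h$, and let $\bar h'$ be its left derivative. For $\lambda\ge0$, put
$$h^*(\lambda)=\sup_q\{h(q)-\lambda q\}=\sup_q\{\bar h(q)-\lambda q\}.$$
The function $h^*$ is non-negative, non-increasing and 1-Lipschitz, and it tends to $0$ at infinity. Hence $\bar h$ is continuous and $\bar h(0)=0$. We write $\Pi=R^*$. Taking $q=S(v)$ gives
$$\Pi(\lambda)\ge (v-\lambda)S(v).\tag{1}$$

For curves $h_1,\dots,h_n$ and independent uniform $q_1,\dots,q_n\in(0,1)$, define
$$W(h_1,\dots,h_n)=\mathbb E\Big[\max_{I\in\mathcal I}\sum_{i\in I}\bar h_i'(q_i)\Big].$$
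Myerson's theorem, in its quantile form [11, 12, 13], states that $\mathrm{MYE}=W(R_1,\dots,R_n)$.

## 3 Characterizations of Mechanisms with Wasted Time

We first reduce the problem to one buyer, and then to finitely many types. Competition for the items is represented by a *production cost* $\Lambda(x)=\int_0^x\lambda(z)\,dz$. Here $\lambda$ is a non-negative, non-decreasing, left-continuous step function on $(0,1]$ with finitely many steps. The *profit* from allocation probability $x$ and payment $p$ is $p-\Lambda(x)$.

**Lemma 1.** *Let $C\ge1$ and let $h_1,\dots,h_n$ be curves. Suppose that a mechanism satisfies*
$$\mathbb E[p_i-\Lambda(x_i)]\le C\int_0^1h_i^*(\lambda(z))\,dz$$
*for every buyer $i$ and every production cost $\Lambda$. Then $\mathit{rev}\le C\cdot W(h_1,\dots,h_n)$.*

*Proof.* Fix a buyer and let $Q(z)=\Pr[x(\tau)>z]$. Put $d(z)=\bar h'(Q(z))$, with $d(z)=\infty$ if $Q(z)=0$. The function $d$ is non-decreasing. For a positive integer $N$, let $\lambda(z)$ be $\min\{d(z),N\}$ rounded down to a multiple of $1/N$. Up to its values at finitely many points, $\lambda$ defines a production cost.

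If $d(z)\le N$, then $h^*(d(z))+d(z)Q(z)=\bar h(Q(z))$. If $d(z)>N$, then $NQ(z)\le\bar h(Q(z))$ by concavity. In both cases,
$$h^*(\lambda(z))+\lambda(z)Q(z)\le\bar h(Q(z))+1/N+h^*(N).$$
We have $\mathbb E[\Lambda(x)]=\int_0^1\lambda(z)Q(z)\,dz$ and $C\ge1$. Applying the hypothesis and letting $N\to\infty$ gives
$$\mathbb E[p]\le C\int_0^1\bar h(Q(z))\,dz.\tag{2}$$

Now rank the types of buyer $i$ in decreasing order of $x_i$, breaking ties with independent randomness. Let $q_i$ be the quantile of her type in this ranking. The $q_i$ are independent and uniform, and the events $\{x_i(\tau_i)>z\}$ and $\{q_i\le Q_i(z)\}$ agree almost surely. Therefore
$$\int_0^1\bar h_i(Q_i(z))\,dz=\mathbb E\big[\bar h_i'(q_i)\,x_i(\tau_i)\big]=\mathbb E\big[\bar h_i'(q_i)\,\mathbb I\{i\text{ is served}\}\big].$$
The served set belongs to $\mathcal I$, so these terms sum to at most $W(h_1,\dots,h_n)$. Together with (2), this proves the lemma. ∎

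Fix a mechanism, a buyer, a production cost and a value of $\omega$. Let $\pi(v)$ be the profit from type $(v,\omega)$. A *chain* is a finite sequence of valuations $v_1<\dots<v_N$ whose profits $\pi_r=\pi(v_r)$ satisfy $0<\pi_1<\dots<\pi_N$. With $\pi_0=0$ and $\max\emptyset=0$, its *worth* is
$$\mathbb E\big[\max\{\pi_r:v_r\le V\}\big]=\sum_{r=1}^N(\pi_r-\pi_{r-1})S(v_r).$$

**Lemma 2.** *If for every $\omega$ every chain has worth at most $B\ge0$, then $\mathbb E[p-\Lambda(x)]\le B$.*

*Proof.* Fix $\omega$. For each rational $y>0$ such that $\{v:\pi(v)\ge y\}$ is non-empty, choose the minimum of this set, or a sequence in it that decreases to its infimum. Let $E$ be the countable set of all chosen points. For every valuation $v$,
$$\pi(v)\le\sup\big(\{0\}\cup\{\pi(w):w\in E,\ w\le v\}\big).$$
If $E$ is replaced by a finite subset, we may delete each point whose profit is at most that of an earlier point, without changing the right side. What remains is a chain, so the expectation of the right side is at most $B$. Monotone convergence gives $\mathbb E[\pi(V)]\le B$. Since $V$ is independent of $\omega$, we can average over $\omega$. ∎

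The next lemma concerns the linear model. A *menu* is a finite set $\mathcal M$ of options $(x,t,p)\in[0,1]\times[0,\infty)^2$ that contains $(0,0,0)$. A *best option* of the pair $(\theta,v)$ is one that maximizes $vx-\theta t-p$. For $0<\theta_1<\dots<\theta_k$, define
$$\Gamma(\theta_1,\dots,\theta_k)=1+\sum_{j<k}\gamma\Big(\frac{\theta_{j+1}}{\theta_j}\Big),\qquad\text{where }\ \gamma(\rho)=\frac{\sqrt\rho-1}{\sqrt\rho+1}=\tanh\frac{\ln\rho}4 .$$

**Lemma 3.** *Fix a menu, a production cost and CPUTs $0<\theta_1<\dots<\theta_k$. For $y>0$, let $D(y)$ be the supremum of $S(v)$ over all $v\ge0$ such that some pair $(\theta_j,v)$ has a best option with profit at least $y$. Set $D(y)=0$ if there is no such $v$. Then*
$$\int_0^\infty D(y)\,dy\le\Gamma(\theta_1,\dots,\theta_k)\int_0^1\Pi(\lambda(z))\,dz.$$

*Proof.* We lower the CPUT from $\theta_k$ to $\theta_1$ one step at a time, and bound the area under $D$ that each step can add.

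*Step 1: bounding the profit by chords.* Let $\bar x$ be the largest allocation in the menu. If $\bar x=0$ then $D=0$, so assume $\bar x>0$. For $x\in[0,\bar x]$, let
$$P(x,\theta)=\min\{p+\theta t:(x,t,p)\in\operatorname{conv}\mathcal M\},\qquad P_j(x)=P(x,\theta_j).$$
Each $P_j$ is non-negative, convex and piecewise linear, with $P_j(0)=0$. Let $L_j$ be its left derivative, which is non-negative and non-decreasing. With $\rho_j=\theta_{j+1}/\theta_j$, define
$$g_j=\frac{\rho_jP_j-P_{j+1}}{\rho_j-1}-\Lambda\quad(j<k),\qquad g_k=P_k-\Lambda .$$
The function $P(x,\cdot)$ is concave and non-decreasing. For $j<k$, the number $g_j(x)+\Lambda(x)$ is the intercept at $\theta=0$ of its chord between $\theta_j$ and $\theta_{j+1}$. Hence
$$g_1\le g_2\le\dots\le g_k,\qquad g_j\le P_j,\qquad g_j(0)=0.$$

Let $(x,t,p)$ be a best option of $(\theta_j,v)$. It is also best in $\operatorname{conv}\mathcal M$. So $p+\theta_jt=P_j(x)$, and $x$ maximizes $vx-P_j(x)$. If $j<k$, we also have $p+\theta_{j+1}t\ge P_{j+1}(x)$. Eliminating $t$, or using $t\ge0$ when $j=k$, we obtain
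$$p-\Lambda(x)\le g_j(x),\qquad\text{and}\qquad v\ge L_j(x)\ \text{ if }x>0.\tag{3}$$

*Step 2: an upper bound on demand.* For $\lambda,v\ge0$, let
$$\Psi(\lambda,v)=\inf\Big\{\frac{\Pi(\nu)}{v-\nu}:\ 0\le\nu\le\lambda,\ \nu<v\Big\}.$$
This is finite for $v>0$ and non-increasing in both arguments. By (1), $\Psi(\lambda,v)\ge S(v)$. We claim that for $\lambda<v<v'$,
$$\Psi(\lambda,v)-\Psi(\lambda,v')\le\Pi(\lambda)\Big(\frac1{v-\lambda}-\frac1{v'-\lambda}\Big).\tag{4}$$
If $\Pi(\lambda)=0$, both sides vanish. Otherwise, consider the function
$$H(v)=\frac1{\Psi(\lambda,v)}=\sup_{0\le\nu\le\lambda}\frac{v-\nu}{\Pi(\nu)}\qquad(v>\lambda).$$
It is Lipschitz with constant $1/\Pi(\lambda)$, because $\Pi$ is non-increasing. It also satisfies $H(v)\ge(v-\lambda)/\Pi(\lambda)$. The left side of (4) equals $\frac{H(v')-H(v)}{H(v)H(v')}$, so (4) follows.

*Step 3: first passage points.* For $0<y\le\max g_j$, define
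$$\xi_j(y)=\min\{x:g_j(x)\ge y\},\qquad\psi_j(y)=\Psi\big(\lambda(\xi_j(y)),\,L_j(\xi_j(y))\big).$$
For $y>\max g_j$, set $\psi_j(y)=0$. We have $\xi_j(y)>0$, and the left derivative $g_j'(\xi_j(y))$ is positive. Since $P_j(\xi_j(y))\ge y$, we also have $L_j(\xi_j(y))>0$, so $\psi_j$ is finite.

Suppose that a best option $(x,t,p)$ of $(\theta_j,v)$ has profit at least $y$. By (3), $x\ge\xi_j(y)$ and $v\ge L_j(\xi_j(y))$. Thus $S(v)\le\psi_j(y)$. Consequently
$$D\le\max_j\psi_j\le\psi_k+\sum_{j<k}(\psi_j-\psi_{j+1})^+.\tag{5}$$

The map $\xi_j$ is strictly increasing and piecewise linear, possibly with jumps. Its derivative is $1/g_j'(\xi_j(y))$ at all but finitely many points. A change of variables gives
$$\int_0^{\max g_j}\frac{\Pi(\lambda(\xi_j(y)))}{g_j'(\xi_j(y))}\,dy\le\int_0^1\Pi(\lambda(z))\,dz=:A.\tag{6}$$

*Step 4: the contribution of each CPUT.* We have $g_k'=L_k-\lambda$. Taking $\nu=\lambda(\xi_k(y))$ in the definition of $\Psi$ shows that $\psi_k(y)$ is at most the integrand in (6) for $j=k$. So $\int\psi_k\le A$.

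Now let $j<k$ and $0<y\le\max g_j$. Abbreviate
$$\xi=\xi_j(y),\quad\lambda=\lambda(\xi),\quad\rho=\rho_j,\quad a=L_j(\xi)-\lambda,\quad b=L_{j+1}(\xi)-\lambda .$$
Then $g_j'(\xi)=(\rho a-b)/(\rho-1)>0$. Since $g_{j+1}\ge g_j$, the point $\xi_{j+1}(y)$ exists and is at most $\xi$. By monotonicity,
$$\psi_j(y)-\psi_{j+1}(y)\le\Psi(\lambda,\lambda+a)-\Psi(\lambda,\lambda+b).$$
If $b\le a$, the right side is at most $0$. If $b>a$, then $\rho a>b>a$, so $a>0$. In that case (4) bounds the right side by $\Pi(\lambda)(1/a-1/b)$. By the AM–GM inequality,
$$\Big(\frac1a-\frac1b\Big)g_j'(\xi)=\frac{\rho+1-b/a-\rho a/b}{\rho-1}\le\frac{(\sqrt\rho-1)^2}{\rho-1}=\gamma(\rho).$$
In both cases, $(\psi_j(y)-\psi_{j+1}(y))^+$ is at most $\gamma(\rho_j)$ times the integrand in (6). It vanishes for $y>\max g_j$. So its integral is at most $\gamma(\rho_j)A$, and integrating (5) proves the lemma. ∎

## 4 The Optimal Ratio for Linear Costs

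**Theorem 1.** *Consider the linear model, with any number of independent buyers and any downward-closed $\mathcal I$.*

*(a) If the spread is at most $K$, then $\mathrm{OPT}\le(1+\frac14\ln K)\,\mathrm{MYE}$.*

*(b) If all CPUTs belong to $\{\theta_1<\dots<\theta_k\}$, then $\mathrm{OPT}\le\Gamma(\theta_1,\dots,\theta_k)\,\mathrm{MYE}$.*

*For every $K$ and every finite set of CPUTs, the corresponding ratio is attained by a pricing function for one buyer.*

*Proof.* Fix a mechanism, a buyer, $\Lambda$, $\omega$ and a chain $v_1<\dots<v_N$. Let $\theta^{(r)}$ be the CPUT of type $(v_r,\omega)$. Let $(x_r,t_r,p_r)$ be its interim allocation, expected time and expected payment. Note that $p_r\ge\pi_r>0$.

We begin with (b). Form a menu from these $N$ options and the null option. By BIC and IR,
$$(\theta^{(r)},v_r)\text{ weakly prefers option }r\text{ to the null option and to every option }m<r.\tag{7}$$
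So this pair has a best option of index at least $r$, and that option has profit at least $\pi_r$. Hence $D(y)\ge S(v_r)$ for $y\le\pi_r$, and the worth of the chain is at most $\int_0^\infty D(y)\,dy$. Lemmas 3 and 2 give
$$\mathbb E[p-\Lambda(x)]\le\Gamma(\theta_1,\dots,\theta_k)\int_0^1\Pi(\lambda(z))\,dz.$$
Lemma 1 with $h_i=R_i$ now proves (b).

For (a), we rescale time along the chain. Let
$$\eta_r=\min_{m\le r}\theta^{(m)},\qquad\tilde\theta^{(r)}=\theta^{(r)}/\eta_r,\qquad\tilde t_r=\eta_rt_r.$$
The spread condition gives $\tilde\theta^{(r)}\in[1,K]$. For $m\le r$, we have $\tilde\theta^{(r)}\tilde t_m\ge\theta^{(r)}t_m$, with equality when $m=r$. So (7) holds for the rescaled CPUTs and times, and (7) is the only incentive property used above. Since $\gamma(\rho)\le\frac14\ln\rho$, every finite subset of $[1,K]$ has $\Gamma\le1+\frac14\ln K$. The same three lemmas prove (a).

To see that (a) is attained, let $S(v)=1/v$ on $[1,\sqrt K]$, with an atom at $\sqrt K$, and let $\theta=v^2$. Then $\mathrm{MYE}=1$. Offer
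$$p(t)=\min\Big\{\sqrt K,\ \frac1{4t}\Big\}.$$
A buyer with $v<\sqrt K$ spends time $1/(2v)$ and pays $v/2$. A buyer with $v=\sqrt K$ pays $\sqrt K$ at once. The revenue is
$$1+\int_1^{\sqrt K}\frac v2\cdot\frac{dv}{v^2}=1+\frac14\ln K.$$

For the tightness of (b), we describe a family of instances that we will use again. Fix $\alpha\in(0,1)$. Type $j$ has CPUT $\theta_j$ and valuation $v_j=(\theta_j/\theta_1)^\alpha$, and the probabilities are given by $S(v_j)=1/v_j$. Again $\mathrm{MYE}=1$. Put
$$t_j=\frac{v_{j+1}-v_j}{\theta_{j+1}-\theta_j}\quad(j<k),\qquad t_k=0,\qquad p_j=v_j-\theta_jt_j,$$
and offer the $k$-step function $p(t)=\min\{p_j:t_j\le t\}$. The points $(\theta_j,v_j)$ lie on a strictly concave increasing curve. So the least total cost for type $j$ is exactly $v_j$, and $t_j$ is the least time that attains it. With $\rho_j=\theta_{j+1}/\theta_j$ and $\kappa_j=\rho_j^\alpha$, we obtain
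$$\mathit{rev}=1+\sum_{j<k}\Big(1-\frac1{\kappa_j}\Big)\frac{\rho_j-\kappa_j}{\rho_j-1},\qquad \mathit{loss}=\sum_{j<k}\Big(1-\frac1{\kappa_j}\Big)\frac{\kappa_j-1}{\rho_j-1}.\tag{8}$$
For $\alpha=1/2$, the revenue equals $\Gamma(\theta_1,\dots,\theta_k)$. ∎

The same argument gives the exact value of $k$ price levels.

**Theorem 2.** *Consider one buyer in the linear model with spread at most $K$, and let $k\ge2$. A pricing function that takes at most $k$ values earns at most*
$$1+(k-1)\tanh\frac{\ln K}{4(k-1)}$$
*times as much as the best fixed price. The ratio is attained for all $k$ and $K$.*

*Proof.* Take $\Lambda=0$ in the proof of Theorem 1(a). Payments along a chain are positive and strictly increasing, so a chain has at most $k$ members. It therefore has at most $k$ distinct rescaled CPUTs, all in $[1,K]$. Since $\tanh$ is increasing and concave on $[0,\infty)$, their $\Gamma$ is at most the stated ratio. The bound follows from Lemmas 3 and 2, because $\Pi(0)$ is the revenue of the best fixed price.

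For $K>1$, equality holds in (8) with $\alpha=1/2$ and $\rho_j=K^{1/(k-1)}$. For $K=1$, a fixed price attains the ratio. ∎

Letting $K\to\infty$ recovers the ratio $k$ of [1]. Letting $k\to\infty$ gives $1+\frac14\ln K$.

## 5 Revenue and Wasted Time

We now bound the buyers' loss. The idea is that a share of the wasted time can be turned into revenue if the CPUTs are stretched, after which Theorem 1 applies.

**Theorem 3.** *In the linear model with spread at most $K$, every mechanism satisfies*
$$\mathit{rev}+\mu\cdot \mathit{loss}\le\Big(1+\frac{\ln K}{4(1-\mu)}\Big)\mathrm{MYE}\qquad\text{for all }\mu\in[0,1).\tag{9}$$
*Consequently every mechanism with $\mathit{rev}\ge\mathrm{MYE}$, and in particular every optimal mechanism, has*
$$\mathit{loss}\le\ln K\cdot\mathrm{MYE}\le\ln K\cdot \mathit{rev}.$$
*For all $K>1$ and $\epsilon>0$, there is a one-buyer instance with CPUTs in $[1,K]$ in which an optimal mechanism exists and every optimal mechanism has $\mathit{loss}\ge(\ln K-\epsilon)\,\mathit{rev}$.*

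*Proof.* Let $\beta=1/(1-\mu)$, and form a new instance by replacing every CPUT $\theta$ with $\theta^\beta$. Its spread is at most $K^\beta$, and $\mathrm{MYE}$ is unchanged.

Keep the allocation rule of the given mechanism. Whenever it assigns time $t$ and payment $p$ to a report with original CPUT $\theta$, assign time $(1-\mu)\theta^{1-\beta}t$ and payment $p+\mu\theta t$ instead. A buyer with original CPUT $\theta'$ who makes this report now bears the total cost
$$p+\theta t\Big(\mu+(1-\mu)\Big(\frac{\theta'}\theta\Big)^{\beta}\Big)\ge p+\theta't.$$
This is the weighted AM–GM inequality, with equality when $\theta'=\theta$. So truthful utilities are unchanged, and no deviation becomes more attractive. The new mechanism is BIC and IR, and it earns $\mathit{rev}+\mu\cdot\mathit{loss}$. Theorem 1(a) gives (9).

With $\mu=1/2$, inequality (9) reads
$$\mathit{loss}+2(\mathit{rev}-\mathrm{MYE})\le\ln K\cdot\mathrm{MYE},$$
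which proves the second claim.

For tightness, take the instance behind (8) with $\theta_j=\rho^{j-1}$, where $\rho=K^{1/(k-1)}$. Let $\kappa=\rho^\alpha<\rho$. The probabilities of the types are $f_j=(\kappa-1)\kappa^{-j}$ for $j<k$, and $f_k=\kappa^{1-k}$.

Consider any mechanism. Let type $j$ have interim outcome $(x_j,t_j,p_j)$ and utility $u_j\ge0$. For $j<k$, BIC gives $u_{j+1}\ge\kappa v_jx_j-\rho\theta_jt_j-p_j$. Substituting $\theta_jt_j=v_jx_j-p_j-u_j$, we get
$$p_j\le\frac{(\rho-\kappa)v_jx_j+u_{j+1}-\rho u_j}{\rho-1}\quad(j<k),\qquad p_k\le v_kx_k-u_k .$$
Add these inequalities with weights $f_j$. Every $x_j$ has a positive coefficient. The coefficient of $u_1$ is negative, and for $j\ge2$ the coefficient of $u_j$ is $f_j(\kappa-\rho)/(\rho-1)<0$. So the revenue is at most its value in (8), with equality only if every $x_j=1$ and every $u_j=0$.

It follows that the $k$-step function is optimal. Every optimal mechanism has $\mathit{loss}=\mathbb E[V]-\mathit{rev}$, which is the loss in (8). As $k\to\infty$,
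$$\mathit{rev}\to1+\alpha(1-\alpha)\ln K,\qquad \mathit{loss}\to\alpha^2\ln K.$$
Taking $\alpha$ close to $1$ and then $k$ large completes the proof. ∎

In these last instances, the seller's gain over a fixed price tends to zero while the waste approaches its maximum.

## 6 Revenue and General Cost Functions

We now allow arbitrary tasks and costs. This includes non-linear costs of time and several kinds of effort at once. For $K>1$, define the curve
$$R^K(q)=\frac K{K-1}\int_{q/K}^qv(s)\,ds.$$
It is continuous, and almost everywhere its derivative is
$$\frac{Kv(q)-v(q/K)}{K-1}=\frac{R(q)-R(q/K)}{q-q/K}.$$
If $R$ is concave, this chord slope is non-increasing in $q$, so no ironing is needed.

**Theorem 4.** *Fix $K>1$, valuation distributions $F_1,\dots,F_n$ with finite means, and a downward-closed $\mathcal I$. The maximum of $\mathrm{OPT}$, over all task sets and all costs of spread at most $K$, equals*
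$$W(R_1^K,\dots,R_n^K).$$
*For suitable costs, it is attained by a dominant-strategy truthful and ex post IR mechanism. It is at most $\frac{K\ln K}{K-1}\,\mathrm{MYE}$, and for every $K$ this ratio is attained with one buyer.*

*Proof.* For a *list price* $L\ge0$, put
$$b_L(v)=\frac{K\min\{v,L\}-L}{K-1}.$$
Bounding the minimum by $L$ on $(0,q/K]$ and by $v(s)$ on $(q/K,q]$ gives
$$\int_0^qb_L(v(s))\,ds\le R^K(q),\qquad\text{with equality if }L=v(q/K).\tag{10}$$
Since $b_L(v(s))$ is non-increasing in $s$, it follows that for all $L,\lambda\ge0$,
$$\mathbb E\big[(b_L(V)-\lambda)^+\big]=\max_q\int_0^q\big(b_L(v(s))-\lambda\big)\,ds\le(R^K)^*(\lambda).\tag{11}$$

*The upper bound.* Fix a mechanism, a buyer, $\Lambda$, $\omega$ and a chain $v_1<\dots<v_N$. Let $x_r$, $p_r$ and $c_r$ be the interim allocation, payment and task cost of type $(v_r,\omega)$ when she reports truthfully. Let $\bar x=\max_rx_r$. Let $P$ be the lower convex envelope on $[0,\bar x]$ of the origin and the points $(x_r,\,p_r+Kc_r)$, and let $L(z)\ge0$ be its slope. Define
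$$w(v)=\max_x\{vx-P(x)\}=\int_0^{\bar x}(v-L(z))^+\,dz.$$

We claim that for each $r$ there is an $m\ge r$ with
$$v_rx_m-p_m-c_m\ge w(v_r).\tag{12}$$
The maximum defining $w(v_r)$ is attained at the origin or at one of the $N$ points. There are three cases.

- If it is attained at the origin, then $m=r$ works by IR.
- If it is attained at a point $l<r$, then $m=r$ works by BIC. Indeed, the tasks assigned to type $l$ cost type $r$ at most $Kc_l$ in expectation.
- If it is attained at a point $l\ge r$, then $m=l$ works, because $c_l\le Kc_l$.

By (12) and the definition of $P$,
$$p_m+c_m\le\int_0^{x_m}\min\{v_r,L(z)\}\,dz,\qquad p_m+Kc_m\ge\int_0^{x_m}L(z)\,dz.$$
Eliminating $c_m$ gives $p_m\le\int_0^{x_m}b_{L(z)}(v_r)\,dz$. Hence
$$\pi_r\le\pi_m\le\int_0^{\bar x}\big(b_{L(z)}(v_r)-\lambda(z)\big)^+\,dz.$$
The right side is a non-negative, non-decreasing function evaluated at $v_r$. So the worth of the chain is at most the expectation of that function at $V$. By (11), this is at most $\int_0^1(R^K)^*(\lambda(z))\,dz$. Lemma 2 and Lemma 1 with $C=1$ give $\mathrm{OPT}\le W(R_1^K,\dots,R_n^K)$.

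*Attaining the bound.* Let a task be a pair $(\hat v,t)$, consisting of a label and a duration. It costs $t$ to a buyer whose valuation is $\hat v$, and $Kt$ to any other buyer. The spread is at most $K$. We discard the null set of valuations with $S_i(v)=0$.

Given a report $\hat v_i$, draw $q_i$ uniformly from $\big(\Pr[V_i>\hat v_i],\,S_i(\hat v_i)\big]$. If this interval is empty, set $q_i=S_i(\hat v_i)$. Under truthful reporting, $q_i$ is uniform and $v_i(q_i)$ equals the valuation almost surely.

Write $h_i=R_i^K$. Serve a set $I\in\mathcal I$ that maximizes $\sum_{i\in I}\bar h_i'(q_i)$, breaking ties by a fixed order in which smaller sets come first. Given the other quantiles, there is a threshold $q^*$ such that buyer $i$ wins if $q_i<q^*$ and loses if $q_i>q^*$. She never wins with slope zero. If $q^*>0$, set her list price to $L=v_i(q^*/K)$. If she wins, she performs the task $(\hat v_i,t)$ with
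$$t=\frac{(L-\hat v_i)^+}{K-1},\qquad\text{and pays}\quad L-Kt=b_L(\hat v_i).$$
Losers pay nothing and perform no task.

A truthful winner with valuation $v$ has utility $v-L+(K-1)t=(v-L)^+$. If $v>L$, then $q_i\le S_i(v)<q^*/K$, so she wins. Hence truthful reporting always gives $(v-L)^+$. A false report gives $v-L$ or $0$. So the mechanism is dominant-strategy truthful and ex post IR.

By (10), her expected payment given the other quantiles is $h_i(q^*)$. We claim that $h_i(q^*)=\bar h_i(q^*)$. This is clear if $q^*=0$. Otherwise $\bar h_i$ is strictly increasing on $[0,q^*]$, so it agrees there with the ordinary concave envelope of $h_i$. Suppose that this envelope exceeded $h_i$ at $q^*$. Then $q^*<1$, and the envelope would be affine with positive slope near $q^*$. The buyer would then win with quantiles slightly above $q^*$, a contradiction.

Her expected payment is therefore $\int_0^{q^*}\bar h_i'(q)\,dq$. Averaging over the other quantiles and summing over buyers gives revenue $W(R_1^K,\dots,R_n^K)$.

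*The ratio.* Let $C_K=\frac{K\ln K}{K-1}$. Then
$$R^K(q)=\frac K{K-1}\int_{q/K}^qR(s)\,\frac{ds}s\le C_K\bar R(q).$$
So $(R^K)^*\le(C_K\bar R)^*$, and in the upper bound we may apply Lemma 1 to the curves $C_K\bar R_i$ instead. This gives $\mathrm{OPT}\le C_K\,\mathrm{MYE}$ for all costs of spread at most $K$. For one buyer with $v(q)=\min\{1/q,K\}$, we have $\mathrm{MYE}=1$ and $R^K(1)=C_K$. ∎

Letting $K\downarrow1$ shows that $\mathrm{OPT}=\mathrm{MYE}$ for arbitrary costs of spread $1$.

With unlimited supply, labelled tasks are unnecessary, and convex costs of time attain the bound. For each buyer, let $q^*>0$ maximize $R^K$ and let $L=v(q^*/K)$. Suppose that a buyer with valuation $v$ has $(L-v)^+/(K-1)$ units of spare time, which cost $1$ per unit, and that further time costs $K$ per unit. Under the pricing function $p(t)=(L-Kt)^+$, she pays $b_L(v)$ if $v\ge L/K$, and does not buy otherwise. The revenue is $\mathbb E[b_L(V)^+]\ge R^K(q^*)$, which meets the upper bound.

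For example, with valuations uniform on $[0,1]$, the exact limit is $\frac K{2(K+1)}$ per buyer. It moves from the fixed-price revenue $1/4$ to the full surplus $1/2$ as $K$ grows.

Finally, we drop the assumption of identical items. In a *general setting*, there is a finite set of feasible outcomes $(o_1,\dots,o_n)$, and replacing any $o_i$ by a null outcome preserves feasibility. Each buyer has finitely many types, and types are independent across buyers. A type $\tau$ of buyer $i$ specifies a cost for every task and an arbitrary valuation $v_\tau(o_i)$, which is zero at the null outcome. Combinatorial auctions are an example.

**Theorem 5.** *In a general setting, suppose that for every task, the costs of any two types of the same buyer are within a factor $K>1$. Then for every mechanism with revenue $\mathit{rev}$, there is a mechanism that uses no tasks and earns at least $\frac{K-1}{K\ln K}\,\mathit{rev}$.*

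*Proof.* Fix a buyer. For her type $\tau$, let $f_\tau>0$ be its probability. Let $o_\tau$, $p_\tau$, $c_\tau$ and $U_\tau$ be its interim lottery, payment, task cost and utility. Put $P_\tau=p_\tau+Kc_\tau$. By BIC, $v_\sigma(o_\tau)-P_\tau\le U_\sigma$ for all types $\sigma,\tau$. For $\alpha\in[1/K,1]$, let
$$\Phi(\alpha)=\max_M\sum_{\sigma,\tau}M_{\sigma\tau}\big(v_\sigma(o_\tau)-\alpha P_\tau\big),$$
where $M$ ranges over non-negative matrices in which row $\sigma$ sums to at most $f_\sigma$ and column $\tau$ sums to at most $f_\tau$.

Since $U\ge0$, we have $\Phi(1)\le\mathbb E[U]$. The diagonal matrix $M_{\tau\tau}=f_\tau$ gives $\Phi(1/K)\ge\mathbb E[U]+(1-1/K)\,\mathbb E[p]$. The function $\Phi$ is convex and piecewise linear, and
$$\int_{1/K}^1\big(-\alpha\Phi'(\alpha)\big)\frac{d\alpha}\alpha=\Phi(1/K)-\Phi(1).$$
So there is a point of differentiability $\alpha$ with
$$-\alpha\Phi'(\alpha)\ge\frac{K-1}{K\ln K}\,\mathbb E[p].\tag{13}$$

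Take an optimal $M$ for this $\alpha$. Then $-\Phi'(\alpha)=\sum_{\sigma,\tau}M_{\sigma\tau}P_\tau$. By linear programming duality, there are $u_\sigma,d_\tau\ge0$ such that
$$u_\sigma\ge v_\sigma(o_\tau)-\alpha P_\tau-d_\tau,$$
with equality when $M_{\sigma\tau}>0$. Moreover, $u_\sigma=0$ when row $\sigma$ sums to less than $f_\sigma$.

Carry out this construction for every buyer, and define a new mechanism as follows. A buyer who reports $\sigma$ is matched to the surrogate $\tau$ with probability $M_{\sigma\tau}/f_\sigma$. With the remaining probability she is unmatched, and her surrogate is drawn in proportion to the unused column capacities. Run the original allocation rule on the surrogates. A matched buyer receives the outcome of her surrogate $\tau$ and pays $\alpha P_\tau+d_\tau$. An unmatched buyer receives the null outcome and pays nothing. No tasks are assigned.

Under truthful reporting, the surrogates are independent and have the original type distributions. So a buyer matched to $\tau$ receives the lottery $o_\tau$. By the duality conditions, type $\sigma$ obtains $u_\sigma\ge0$ by reporting truthfully, and at most $u_\sigma$ from any other report. The mechanism is thus BIC and IR. Her expected payment is at least $\alpha\sum_{\sigma,\tau}M_{\sigma\tau}P_\tau$. Summing (13) over the buyers proves the theorem. ∎

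## 7 Conclusion

For independent buyers of identical items whose costs have spread at most $K$, wasting time multiplies the optimal revenue by at most $1+\frac14\ln K$ when costs are linear, and by at most $\frac{K\ln K}{K-1}$ in general. Both ratios are exact, as is the ratio $\ln K$ between waste and optimal revenue in the linear model. For general costs, we also obtained the exact limit for every profile of valuation distributions.

Several questions remain. We do not have a distribution-by-distribution formula for linear costs. We do not know the best ratio for linear costs with heterogeneous items. Finally, our reduction uses independence across buyers, so correlated buyers would need a different approach.
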